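# WHEN RULES KEEP CHANGING: OPTIMAL USER REGRET AND GOVERNANCE WITHOUT PREDICTION ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that revises its decision rule changes the game its users are learning to play. The unified governance guarantee of Anonymous (2026) controls this feedback under a coupling condition. Its remainder is linear in the users' prediction errors, and it bounds only a weighted sum of their regrets. We give a closed-form uncoupled learner for which both the coupling condition and the prediction-error term disappear from the governance bound, while every individual user has small regret. With exact current-rule predictions, one setting of the learner has regret $O(\sqrt{N\log T}\,\log K)$ in any $N$-player, $K$-action game that changes arbitrarily in every round. The horizon can be replaced by the variation of the rule, which recovers the best known constant bound for fixed games. We prove a lower bound for deterministic uncoupled learners that matches in $N$, $K$, and $T$. Thus constant individual regret does not survive adaptive rules. We also determine the price of bounded regret to the safe mode, the property behind our governance bound: it raises the optimal rate from $\sqrt{\log T}$ to $\sqrt{\log T\log\log T}$.

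## 1 INTRODUCTION

Institutions rarely keep one decision rule for long. A lender retunes its verification threshold, a marketplace adjusts its fraud filter, and a game server changes who may enter novice matches. In performative prediction, each such choice alters the data observed next (Perdomo et al., 2020). When users learn, a revision reaches them twice. It changes their own payoffs, and it prompts reactions from other users that they cannot fully anticipate.

Anonymous (2026) models this process with a routing threshold and a population of online learners. The main result of that work, its Theorem 3, bounds governance loss by a benchmark, platform regret, and a remainder. It assumes Regret bounded by Variation in Utilities (RVU; Syrgkanis et al., 2015), together with a condition coupling the users' learning constants. The remainder need not vanish if users persistently mispredict the effect of the current rule. Moreover, one user may have linear regret while another's negative regret hides it in the sum. A separate, horizon-tuned analysis in that work gives individual regret $O(T^{1/4})$.

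For fixed games, much more is known: each player can have regret $O(\sqrt N\log K)$ at every horizon (Soleymani & Piliouras, 2026; Ha & Luo, 2026). Those results use the fact that consecutive loss vectors are close, which fails when the rule moves. We determine what can be achieved under an arbitrary controller.

**Contributions.**

1. **Governance without prediction error or coupling.** We construct a learner with a safety budget $B\in[1,\infty]$. For finite $B$, the governance remainder is $O(1/T)$ for all predictions and all interaction weights.

2. **Individual regret under arbitrary rules.** Each user pays about the square root of its own prediction error. Rule changes and other users' errors enter only through a logarithm. The result holds in all finite games.

3. **Matching lower bounds.** We identify the minimax individual regret up to a universal factor, for every $B$, once $T$ exceeds a polynomial in $N\log K$. The dependence on $T$ is already necessary in a routing instance with two users.

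Table 1: Guarantees in the routing model, with model constants suppressed. Here $\mathcal E$ is the largest cumulative squared prediction error of a user.

| | Anonymous (2026) | Ours, $B=1$ | Ours, $B=\infty$ |
|---|---|---|---|
| Coupling condition | required | none | none |
| $T\times$ governance remainder | $O(1+\mathcal E)$ | $O(1)$ | $O(1+\sqrt{\mathcal E})$ |
| Weighted sum of regrets | $O(1+\mathcal E)$ | $O(1+\sqrt{\mathcal E\log(2+\mathcal E)})$ | $O(1+\sqrt{\mathcal E})$ |
| Individual regret, $\mathcal E=0$ | $O(T^{1/4})$ | $\Theta(\sqrt{\log T\log\log T})$ | $\Theta(\sqrt{\log T})$ |

## 2 RELATED WORK

This paper draws on learning in fixed games, learning in changing games, and learning with a protected baseline. In fixed games, individual regret has been reduced from $T^{1/4}$ (Syrgkanis et al., 2015) to polylogarithmic (Daskalakis et al., 2021; Farina et al., 2022; Soleymani et al., 2025) and then to constant (Liu et al., 2026; Abbadi et al., 2026; Soleymani & Piliouras, 2026; Ha & Luo, 2026). Guarantees for changing or corrupted games typically grow polynomially with the amount of change (Zhang et al., 2022; Anagnostides et al., 2023; Tsuchiya et al., 2025). Prediction-aware methods avoid this dependence but retain a $T^{1/4}$ factor in individual regret (Capitaine et al., 2025; Anonymous, 2026). Constant regret to one baseline is classical for a single learner (Even-Dar et al., 2008; Kapralov & Panigrahy, 2011). We combine that protection with an optimal multi-user rate. Appendix A attributes the ingredients of the algorithm and proofs.

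## 3 PRELIMINARIES

### 3.1 RULES, ROUTING, AND USER LOSSES

**Rule-dependent games.** User $i\in\{1,\dots,N\}$ has modes $0,\dots,K_i-1$, where $2\le K_i\le K$, and plays a mixture $\pi_i$ over them. A rule $\theta\in\Theta$ determines a loss table $\ell_i(k,k_{-i};\theta)$ for each user. Tables extend to independent mixtures by expectation. Throughout, $\kappa=2+\log K$, and $C,c$ denote positive universal constants that may change between statements.

**Assumption 1** (Bounded losses and a safe mode). *All table entries lie in $[-1,1]$, and mode $0$ always has loss zero.*

Every finite game with losses in $[-1,1]$ takes this form after subtracting the loss of action $0$ and halving. This transformation halves each regret.

**The routing model.** In the model of Anonymous (2026), $\theta$ is a real threshold. Each active mode $k\ge1$ produces an evidence score with a fixed law and is routed when the score is at least $\theta$. Let $r_{i,k}(\theta)$ be its routing probability and $h_{i,k}=1-r_{i,k}$ its harmful exposure. Set $r_{i,0}=h_{i,0}=0$. Active modes have losses

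$$\ell_i(k,\pi_{-i};\theta)=\lambda_i r_{i,k}(\theta)-a_{i,k}-b_{i,k}\sum_j w_{ij}\langle r_j(\theta),\pi_j\rangle, \tag{1}$$

where $\lambda_i>0$, $w_{ij}\ge0$, $w_{ii}=0$, and $\sum_jw_{ij}\le1$. Assumption 1 is part of that model.

**Interaction strength.** We measure movement by the Hellinger distance $H(x,y)=\|\sqrt x-\sqrt y\|_2$. Recall that $\|x-y\|_1\le2H(x,y)$ and $H^2(x,y)\le\mathrm{KL}(x\|y)$. Fix $G_{ij}\ge0$ and $\Gamma\ge1$ such that, for all $i,\theta,\pi,\pi'$,

$$\|\ell_i(\cdot,\pi_{-i};\theta)-\ell_i(\cdot,\pi'_{-i};\theta)\|_\infty^2\le\sum_jG_{ij}H^2(\pi_j,\pi_j'),\qquad\sum_jG_{ij}\le\Gamma. \tag{2}$$

This imposes no restriction, as Appendix B.1 shows.

**Lemma 1** (Interaction bounds). *Condition (2) holds with $\Gamma=4N$ in every rule-dependent game, and with $\Gamma=4$ in every routing model.*

### 3.2 PROTOCOL, GOVERNANCE LOSS, AND REGRET

**Protocol.** In round $t$, a controller selects $\theta_t$ from the history. User $i$ obtains a prediction $v_{i,t}\in[-1,1]^{K_i}$, with $v_{i,t}(0)=0$ and $v_{i,1}=0$. Users choose their mixtures simultaneously. User $i$ then observes $\ell_{i,t}=\ell_i(\cdot,\pi_{-i,t};\theta_t)$.

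**Governance loss.** We retain the objectives of Anonymous (2026). Let $F_{\rm b}$ be the benign false-routing probability and $p$ the strategic share. Let $\omega_i>0$ be user weights summing to one, and let $C_{\rm FP},C_{\rm FN}>0$ be error costs. Then

$$L_t=(1-p)C_{\rm FP}F_{\rm b}(\theta_t)+pC_{\rm FN}\sum_i\omega_i\langle h_i(\theta_t),\pi_{i,t}\rangle,\qquad\overline L_T=\frac1T\sum_{t=1}^TL_t. \tag{3}$$

For scales $\delta_i>0$, put $\widetilde\omega_i=\omega_i/\delta_i$ and

$$\begin{aligned}\varepsilon_i(\theta)&=\max_{k\ge1}\big[a_{i,k}+(b_{i,k})_++\delta_i-(\lambda_i+\delta_i)r_{i,k}(\theta)\big]_+,\\U(\theta)&=(1-p)C_{\rm FP}F_{\rm b}(\theta)+pC_{\rm FN}\sum_i\widetilde\omega_i\varepsilon_i(\theta).\end{aligned} \tag{4}$$

The benchmark is $U^\star=\inf_\theta U(\theta)$, and platform regret is $Q_T=\sum_{t\le T}[U(\theta_t)-U^\star]$.

**Definition 1** (User regrets). *The safe-mode regret and external regret of user $i$ are*

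$$R_i^0(T)=\sum_{t=1}^T\langle\ell_{i,t},\pi_{i,t}\rangle,\qquad R_i(T)=R_i^0(T)-\min_k\sum_{t=1}^T\ell_{i,t}(k)\ \ge\ R_i^0(T).$$

**Definition 2** (Prediction error and rule variation). *For $t\ge2$, let $q_{i,t}=\ell_i(\cdot,\pi_{-i,t-1};\theta_t)$. Set*

$$\mathcal E_i(T)=\sum_{t=2}^T\|v_{i,t}-q_{i,t}\|_\infty^2,\qquad\mathcal V(T)=\max_i\sum_{t=2}^T\|q_{i,t}-\ell_{i,t-1}\|_\infty^2. \tag{5}$$

Predictions are *exact* if $v_{i,t}=q_{i,t}$ for $t\ge2$. An exact prediction accounts for the new rule but not for other users' reactions to it. The variation $\mathcal V(T)$ is at most four times the number of rule changes.

## 4 METHODS

We first isolate what governance requires from users and show the limits of ordinary RVU (Proposition 1). We then construct a learner with a stronger stability property (Theorem 1) and apply it to the whole population (Theorem 2).

### 4.1 CONNECTING SAFE-MODE REGRET AND GOVERNANCE

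Equations (1) and (4) give $\delta_ih_{i,k}(\theta)\le\ell_i(k,\pi_{-i};\theta)+\varepsilon_i(\theta)$ for every mode. Averaging this inequality over modes, users, and rounds gives

$$\overline L_T\le U^\star+\frac{Q_T}T+\frac{pC_{\rm FN}}T\sum_i\widetilde\omega_iR_i^0(T). \tag{6}$$

This conversion is due to Anonymous (2026), who then assumes the predictive RVU inequality

$$R_i(T)\le\mathcal I_i+\alpha_i\sum_{t=2}^T\|\ell_{i,t}-v_{i,t}\|_\infty^2-\sigma_i\sum_{t=2}^T\|\pi_{i,t}-\pi_{i,t-1}\|_1^2.$$

Write $\beta_i=\max_k|b_{i,k}|$. Under the coupling condition $\sum_i\widetilde\omega_i\alpha_i\beta_i^2w_{ij}\le2\widetilde\omega_j\sigma_j$ for all $j$, Theorem 3 of that work inserts the following bound into (6):

$$\sum_i\widetilde\omega_iR_i(T)\le\sum_i\widetilde\omega_i\big[\mathcal I_i+2\alpha_i\mathcal E_i(T)\big]. \tag{7}$$

Those hypotheses alone cannot deliver the guarantees we seek.

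**Proposition 1** (Limits of ordinary RVU). *(a) In a two-user routing instance with exact predictions, entropic optimistic mirror descent with any fixed positive stepsizes has $R_1(T)=\Omega(T)$ under some controller. (b) There are a routing instance and a learner satisfying predictive RVU and the coupling condition for which $Q_T=0$ and $\overline L_T=U^\star+pC_{\rm FN}/4$ for all $T$.*

Appendix B.6 gives both examples. An improvement must therefore ask more of the learner.

### 4.2 USER ADAPTATION WITH AN EXPONENTIAL STABILITY CREDIT

Our learner weights past losses and the current prediction on separate scales. It also adds an internal surcharge to active modes after each misprediction.

**The paced learner.** Suppress the user index. The parameters are $K$, $\Gamma$, and $B\in[1,\infty]$. Let $\mathbf 1_+=(0,1,\dots,1)$ and $\Lambda(u)=\kappa+2\log(1+u/B)$. Initialize

$$u_1=\tau_1=20\sqrt\Gamma,\qquad Y_1=u_1\Lambda(u_1)\mathbf 1_+.$$

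On receiving $v_t$, compute $D_t=\sum_{n=2}^t\|v_n-v_{n-1}\|_\infty^2$ and play $\pi_t$, where

$$\begin{gathered}\rho_t=\sqrt{u_t^2+D_t/\kappa},\qquad\eta_t=\frac4{\tau_t}+\frac1{\rho_t},\qquad z_t(k)\propto e^{-Y_t(k)/\tau_t},\\\pi_t(k)=z_t(k)\big[1-\eta_t\big(v_t(k)-\langle v_t,z_t\rangle\big)\big].\end{gathered} \tag{8}$$

On receiving $\ell_t$, set $d_t=\|\ell_t-v_t\|_\infty$ and $s_t=\operatorname{Var}_{z_t}(\ell_t)+\operatorname{Var}_{z_t}(v_t)$. Update

$$\begin{gathered}u_{t+1}=u_t+\frac{d_t^2}{u_t\Lambda(u_t)},\qquad\tau_{t+1}=\tau_t+(u_{t+1}-u_t)+\frac{\eta_ts_t}{8\kappa},\\Y_{t+1}=Y_t+\ell_t+\frac{6d_t^2}{u_t}\mathbf 1_+.\end{gathered} \tag{9}$$

Since $\eta_t\le5/u_t\le1/4$, the vector $\pi_t$ is a probability distribution. A round takes $O(K)$ operations. The learner needs no horizon, error bound, or interaction weights.

Our rates use the quantities

$$\phi_B(x)=\sqrt{x\big(\kappa+\log(1+x/B^2)\big)},\qquad\chi=\kappa+\log(1+\Gamma/B^2). \tag{10}$$

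For $B=\infty$, these reduce to $\phi_\infty(x)=\sqrt{\kappa x}$ and $\chi=\kappa$. The first theorem describes one user in an arbitrary environment.

**Theorem 1** (Safety, regret, and movement). *Let $V_T=\sum_{t\le T}d_t^2$ and $P(T)=\sum_{t=2}^TH^2(\pi_t,\pi_{t-1})$. For all losses and predictions with entries in $[-1,1]$ and zero safe coordinate, the paced learner satisfies, at every horizon,*

$$R^0(T)\le B, \tag{11}$$

$$R(T)\le C\phi_B(\Gamma\chi+V_T)-\kappa\sqrt\Gamma\,\exp\!\Big(\frac{P(T)}{C\kappa}\Big), \tag{12}$$

$$P(T)\le C\kappa\log\Big(2+\frac{V_T+D_T}{\Gamma\kappa}\Big). \tag{13}$$

In (12), the cost of prediction error is sublinear and the credit for movement is exponential. Hence one learner satisfies predictive RVU for *every* pair $\alpha,\sigma>0$, with a suitable $\mathcal I$. Inequality (13) limits the disturbance this user can cause to others, however poor its predictions are. The proof is in Appendix B.2.

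### 4.3 GOVERNANCE AND INDIVIDUAL REGRET UNDER ADAPTIVE CONTROL

In a population, each user's movement contributes to the others' prediction errors. The logarithm in (13) closes this loop without a coupling condition.

**Theorem 2** (Unified governance and individual-regret guarantee). *Under Assumption 1 and (2), let all users run the paced learner with parameters $K,\Gamma,B$. The following hold pathwise, for every controller, all predictions, and every $T$.*

*(a) In the routing model,*

$$\overline L_T\le U^\star+\frac{Q_T}T+\frac{pC_{\rm FN}B}T\sum_i\widetilde\omega_i. \tag{14}$$

*(b) In every rule-dependent game, each user has $R_i^0(T)\le B$ and*

$$R_i(T)\le C\phi_B\left(\mathcal E_i(T)+\Gamma\chi+\Gamma\kappa\log\Big(2+\frac{\mathcal V(T)+\max_j\mathcal E_j(T)}{\Gamma\kappa}\Big)\right). \tag{15}$$

*(c) Simultaneously for all weights $\gamma_i>0$, with $\varrho=\max_j\sum_i\gamma_iG_{ij}/(\Gamma\gamma_j)$,*

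$$\sum_i\gamma_iR_i(T)\le C\sum_i\gamma_i\,\phi_B\big(\mathcal E_i(T)+\Gamma\chi+\Gamma\kappa\log(2+\varrho)\big). \tag{16}$$

Appendix B.3 gives the proof. For finite $B$, part (a) shows that $Q_T=o(T)$ alone implies $\limsup_T\overline L_T\le U^\star$. Part (c) remains horizon-free, like (7), and is sublinear in the prediction errors.

For $B=\infty$ and $\Gamma=4N$, part (b) gives

$$R_i(T)=O\Big(\sqrt{\mathcal E_i(T)\log K}+\log K\sqrt{N\log\big(2+\mathcal V(T)+\textstyle\max_j\mathcal E_j(T)\big)}\Big).$$

The inner logarithm is always $O(\log(2+T))$. In the routing model, $\Gamma=4$ removes the factor $N$. In a fixed game, the previous loss is an exact prediction and $\mathcal V=0$, so we recover the known $O(\sqrt N\log K)$ bound.

## 5 LOWER BOUNDS

A user with very small regret must react to its own current payoffs. If other users cannot see those payoffs, these reactions are noise to them. We show that the total variance of this noise must grow logarithmically.

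**Information.** We allow learners to know $N,K,T$ and everything about earlier rounds. With *own-table information*, a user also sees its own current loss table. With *prediction information*, it sees only $v_{i,t}$ about the current round. The paced learner and the mirror learner of Anonymous (2026) both use prediction information.

**Definition 3** (Achievable guarantees). *A profile of deterministic learners achieves $(\mathcal R,B)$ on a class of $T$-round runs if every such run has $R_i(t)\le\mathcal R$ and $R_i^0(t)\le B$ for all $i$ and $t\le T$.*

**Theorem 3** (The cost of changing rules). *Let $N,K\ge2$ and $B\in[1,\infty]$. In each setting below, any profile achieving $(\mathcal R,B)$ obeys the stated bound.*

*(a) Arbitrary sequences of $N$-user, $K$-mode games, own-table information, and $T\ge C(N\kappa)^3$:*
$$\mathcal R\ge c\,\phi_B(N\kappa\log T).$$

*(b) One fixed routing instance with $N=K=2$, arbitrary controllers, prediction information with exact predictions, and $T\ge C$:*
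$$\mathcal R\ge c\,\phi_B(\log T).$$

*(c) Arbitrary sequences of $N$-user, $K$-mode games, prediction information, and $\max_i\mathcal E_i(T)\le E$, where $C\kappa\le E\le T$:*
$$\mathcal R\ge c\,\phi_B(E).$$

Part (c) is the classical single-learner obstruction, included for completeness. Parts (a) and (b) arise entirely from interaction. Appendices B.4–B.6 prove the theorem.

**Corollary 1** (Minimax regret). *Let $N,K\ge2$, $T\ge C(N\kappa)^3$, and $0\le E\le T$. In the setting of Theorem 3(c), the optimal $\mathcal R$ for budget $B$ is*

$$\Theta\big(\phi_B(E+N\kappa\log T)\big), \tag{17}$$

*with universal constants. For $B=\infty$, this is $\Theta(\sqrt{E\log K}+\sqrt{N\log T}\,\log K)$.*

*Proof.* For the upper bound, use (15) with $\Gamma=4N$, noting that $\chi\le C\kappa\log T$. For the lower bound, Theorem 3(a) applies because an own table and the history determine the exact prediction. Theorem 3(c) covers the case where $E$ dominates. ∎

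The logarithm of the rule variation is necessary as well. Suppose predictions are exact and $\mathcal V(T)\le\bar{\mathcal V}$, where $C(N\kappa)^3\le\bar{\mathcal V}\le T$. Run the construction of part (a) for $\lfloor\bar{\mathcal V}/4\rfloor$ rounds, then use zero tables. Together with (15), this gives the minimax rate $\Theta(\phi_B(N\kappa\log\bar{\mathcal V}))$.

## 6 CONCLUSIONS

Users can adapt to an arbitrary controller while keeping the governance remainder at $O(1/T)$, regardless of prediction quality. Their individual regret depends only logarithmically on how much the rule moves. This dependence is unavoidable, which separates changing games from fixed games, and one learner attains the optimal trade-off for every safety budget.

**Limitations and outlook.** Theorem 2 concerns a specific learner with full expected-loss feedback. By Proposition 1, it cannot hold for all RVU learners. We leave $U^\star$ and $Q_T$ unchanged, and our optimality claims concern user regret rather than governance loss. The lower bounds have unoptimized constants and do not cover guarantees that hold only in expectation. Theorem 3(b) also does not cover users who exploit the raw threshold beyond their loss predictions. We leave these cases and bandit feedback open.

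## A ADDITIONAL RELATED WORK

### A.1 OPTIMISM AND CAUTIOUS ADAPTATION

Our use of loss predictions follows Rakhlin & Sridharan (2013). The multiplicative correction in (8) and the use of Hellinger distance to obtain $\sqrt N$ dependence appear in Soleymani & Piliouras (2026). Slowing a learner that performs well is implicit in Farina et al. (2022) and explicit in Soleymani et al. (2025). Ha & Luo (2026) implement it with a closed-form temperature. The fast rates in these works are for fixed games. Our separate prediction scale $\rho_t$ yields (13) on every sequence and so connects the fixed and arbitrarily changing regimes. Capitaine et al. (2025) compare against a different action in each of finitely many contexts, which is a stronger benchmark than the external regret studied here.

### A.2 PROTECTED BASELINES AND LOWER BOUNDS

The surcharge in (9) is a second-order correction in the tradition of Cesa-Bianchi et al. (2007) and Steinhardt & Liang (2014). Constant baseline regret and its logarithmic price were studied by Even-Dar et al. (2008), Kapralov & Panigrahy (2011), and Sani et al. (2014). Cutkosky (2019) combines such guarantees with predictions. Inserting a baseline-protecting learner into (6) already gives a bound of the form (14). Our contribution is to obtain it together with (15) and (16), and to prove that the resulting trade-off is optimal.

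The lower bounds use the standard second-moment change of measure. They also use a consequence of the total-variation tensorization bound of Kontorovich (2025), which we prove directly in Appendix B.5.

## B THEORETICAL ANALYSIS

Sections B.1–B.3 prove the upper bounds. Section B.4 develops the probabilistic tools for the constructions in Sections B.5 and B.6. Auxiliary symbols are local to each argument.

### B.1 INTERACTION BOUNDS AND THE RATE FUNCTION

*Proof of Lemma 1.* In a general game, the loss difference is at most the $\ell_1$ distance between the opponents' product distributions, and hence at most twice their Hellinger distance. The affinity $1-H^2/2$ is multiplicative over products, so $H^2$ is subadditive. Thus $G_{ij}=4$ works.

In the routing model, put $\bar r_j=\sup_\theta\|r_j(\theta)\|_\infty$ and $c_{ij}=\beta_iw_{ij}\bar r_j$. Compare the profile in which all opponents are safe with the one in which each uses its most-routed mode. Boundedness gives

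$$\beta_i\sum_jw_{ij}\|r_j(\theta)\|_\infty\le2.$$

All these norms are nonincreasing in $\theta$, so their suprema are approached along a common sequence. Hence $\sum_jc_{ij}\le2$. Next,

$$|\langle r_j(\theta),\pi_j-\pi_j'\rangle|\le\tfrac12\bar r_j\|\pi_j-\pi_j'\|_1\le\bar r_jH(\pi_j,\pi_j').$$

The loss difference is therefore at most $\sum_jc_{ij}H(\pi_j,\pi_j')$. Cauchy–Schwarz gives (2) with $G_{ij}=2c_{ij}$. ∎

**The rate function.** The function $\phi_B$ is increasing and $\phi_B(x)/x$ is decreasing. Constant factors can therefore be moved out of its argument. Also,

$$\chi\le\kappa+\log(1+\Gamma\chi/B^2)\le\chi+\log\chi\le2\chi.$$

These facts give

$$\phi_B(\Gamma\chi)\ge\sqrt\Gamma\,\chi,\qquad\phi_B(x+x')\le\phi_B(x)+\sqrt{2/\Gamma}\,x'\quad(x\ge\Gamma\chi,\ x'\ge0). \tag{18}$$

### B.2 ANALYSIS OF THE PACED LEARNER

Write $\Delta u_t=u_{t+1}-u_t$ and $\Delta\tau_t=\tau_{t+1}-\tau_t$. The sequences $u_t,\tau_t,\rho_t$ are nondecreasing, with $20\le u_t\le\min\{\tau_t,\rho_t\}$. Since $d_t,s_t\le2$, we have $\Delta u_t,\Delta\tau_t\le1$ and $\|Y_{t+1}-Y_t\|_\infty\le2.2$. Also, $Y_t(0)=0$.

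The inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives

$$\log\mathbb E_z e^{-g}\le-\langle g,z\rangle+\operatorname{Var}_z(g)\qquad(\|g\|_\infty\le1/2). \tag{19}$$

With $\operatorname{Ent}$ denoting Shannon entropy, define

$$\Psi(Y,\tau)=\tau\log\sum_ke^{-Y(k)/\tau}=\max_x\{\tau\operatorname{Ent}(x)-\langle Y,x\rangle\},$$

where $x$ ranges over the simplex. The maximum defining $\Psi_t=\Psi(Y_t,\tau_t)$ is attained at $z_t$.

*Proof of Theorem 1.* **Step 1: extract the gain from the prediction.** Let $\mu_t=1-z_t(0)$. By (8),

$$\langle\ell_t,\pi_t-z_t\rangle=-\eta_t\operatorname{Cov}_{z_t}(\ell_t,v_t)=\frac{\eta_t}2\big[\operatorname{Var}_{z_t}(\ell_t-v_t)-s_t\big].$$

The safe coordinate of $\ell_t-v_t$ is zero, so its variance is at most $\mu_td_t^2$. Apply (19) to $\ell_t/\tau_t$ and use $4/\tau_t\le\eta_t\le5/u_t$. This yields

$$\langle\ell_t,\pi_t\rangle+\Psi(Y_t+\ell_t,\tau_t)-\Psi_t\le\frac{5\mu_td_t^2}{2u_t}-\frac{\eta_ts_t}4. \tag{20}$$

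**Step 2: pay for errors and temperature increases.** We first show that $\mu_{t+1}\ge\mu_t/2$. Let

$$O_t=\frac{\mu_t}{1-\mu_t}=\sum_{k\ge1}e^{-Y_t(k)/\tau_t},\qquad\beta=\frac{\tau_t}{\tau_{t+1}}\le1.$$

Subadditivity of $y\mapsto y^\beta$ gives

$$O_{t+1}\ge\Big(\sum_{k\ge1}e^{-Y_{t+1}(k)/\tau_t}\Big)^\beta\ge(O_t/2)^\beta\ge\min\{1,O_t/2\}.$$

Thus $\mu_{t+1}\ge\min\{1/2,O_t/(2+O_t)\}\ge\mu_t/2$.

Let $f(u)=(1+u/B)^{-2}$. Then $\Psi(\Lambda(u)\mathbf 1_+,1)\le Ke^{-\Lambda(u)}=e^{-2}f(u)$. The variational formula gives

$$\operatorname{Ent}(z_{t+1})\le\Lambda(u_t)\mu_{t+1}+e^{-2}f(u_t).$$

Use this bound for the part $\Delta u_t$ of the temperature increment, and use $\operatorname{Ent}(z_{t+1})\le\kappa$ for the rest. Evaluating both variational objectives at $z_{t+1}$ gives

$$\begin{aligned}\Psi_{t+1}-\Psi(Y_t+\ell_t,\tau_t)&\le\Delta\tau_t\operatorname{Ent}(z_{t+1})-\frac{6\mu_{t+1}d_t^2}{u_t}\\&\le\frac{\eta_ts_t}8+e^{-2}f(u_t)\Delta u_t-\frac{5\mu_{t+1}d_t^2}{u_t}.\end{aligned} \tag{21}$$

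When we add (20) and (21), the terms containing $d_t^2$ have a nonpositive sum. The terms containing $s_t$ total $-\kappa(\Delta\tau_t-\Delta u_t)$. Furthermore, $\Psi_1\le e^{-2}u_1f(u_1)$, and $f(u_t)\le4f(u)$ for $u\in[u_t,u_{t+1}]$. Summing over rounds and using $4e^{-2}<1$, we obtain

$$R^0(T)+\Psi_{T+1}\le\int_0^{u_{T+1}}f(u)\,du-\kappa(\tau_{T+1}-u_{T+1}). \tag{22}$$

The integral is at most $\min\{B,u_{T+1}\}$, and $\Psi_{T+1}\ge-Y_{T+1}(0)=0$. This proves (11).

**Step 3: bound the total surcharge.** Set $A_t=\sum_{n<t}d_n^2/u_n$ and $\Lambda_*=\Lambda(u_{T+1})$. For $t\le T$,

$$A_t\le A_{t+1}\le\Lambda_*(u_{t+1}-u_1)\le\Lambda_*u_t.$$

Hence $A_{t+1}^2-A_t^2\le2\Lambda_*d_t^2$, and $A_{T+1}\le\sqrt{2\Lambda_*V_T}$. Similarly, $u_{t+1}^2-u_t^2\le3u_t\Delta u_t\le3d_t^2/\kappa$. With $x=\Gamma\chi+V_T$, this gives

$$u_{T+1}^2\le400\Gamma+3V_T/\kappa\le400x/\kappa.$$

It follows that $\Lambda_*\le C[\kappa+\log(1+x/B^2)]$. Thus $A_{T+1}$ and $\kappa u_{T+1}$ are both at most $C\phi_B(x)$. By (18), the same is true of $u_1\Lambda(u_1)\le C\sqrt\Gamma\chi$.

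Now use $\Psi_{T+1}\ge-Y_{T+1}(k)$ in (22) and maximize over $k$:

$$\begin{aligned}R(T)&\le u_1\Lambda(u_1)+6A_{T+1}+(1+\kappa)u_{T+1}-\kappa\tau_{T+1}\\&\le C\phi_B(\Gamma\chi+V_T)-\kappa\tau_{T+1}.\end{aligned} \tag{23}$$

**Step 4: sum the normalized variances.** Define

$$M=\min\{\rho_T,\tau_{T+1}\},\qquad J=1+\log(M/u_1).$$

We will show that $P(T)\le C\kappa J$. Since $s_t\le8\kappa\Delta\tau_t/\eta_t$ and $1/\eta_t\le\min\{\tau_t,\rho_T\}$,

$$\sum_{t=1}^T\frac{s_t}{\tau_t^2}\le32\kappa\int_{u_1}^{\tau_{T+1}}\frac{\min\{y,\rho_T\}}{y^2}\,dy\le32\kappa J. \tag{24}$$

**Step 5: bound the movement of $z_t$.** Let $z_t'\propto e^{-Y_{t+1}/\tau_t}$. By $H^2\le\mathrm{KL}$ and (19),

$$H(z_t,z_t')\le\frac{\sqrt{\operatorname{Var}_{z_t}(Y_{t+1}-Y_t)}}{\tau_t}\le\frac{\sqrt{s_t}+3d_t^2/u_t}{\tau_t}.$$

Join $z_t'$ to $z_{t+1}$ by the curve $z^y\propto\exp(-e^{-y}Y_{t+1})$, for $y\in[\log\tau_t,\log\tau_{t+1}]$. Differentiation gives

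$$\|\partial_y\sqrt{z^y}\|_2^2=\tfrac14\operatorname{Var}_{z^y}(\log z^y).$$

For any distribution $z$ on at most $K$ points and any $a\ge0$, we have $\Pr_{k\sim z}\{-\log z(k)>\log K+a\}\le e^{-a}$. Therefore

$$\mathbb E_z\log^2z\le\log^2K+2\log K+2\le\kappa^2.$$

Integrating along the curve gives $H(z_t',z_{t+1})\le\kappa\Delta\tau_t/(2\tau_t)$. By (9) and the triangle inequality,

$$H(z_t,z_{t+1})\le\frac{2\sqrt{s_t}+4d_t^2/u_t}{\tau_t}.$$

Because $B\ge1$, we have $\Lambda(u)\le\kappa u$ for $u\ge20$. Thus

$$\sum_t\frac{d_t^4}{u_t^2\tau_t^2}\le4\sum_t\frac{\Lambda(u_t)\Delta u_t}{u_t^3}\le4\kappa\sum_t\frac{\Delta u_t}{u_t^2}\le\frac{8\kappa}{u_1}.$$

Together with (24), this gives $\sum_{t\le T}H^2(z_t,z_{t+1})\le C\kappa J$.

**Step 6: bound the movement of $\pi_t$.** For $\|g\|_\infty\le1/4$, let $\mathsf T(z,g)(k)=z(k)[1-g(k)+\langle g,z\rangle]$. The bracket lies in $[1/2,3/2]$, where the square root is 1-Lipschitz. Hence

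$$\begin{aligned}H^2(\mathsf T(z,g),\mathsf T(z,g'))&\le\operatorname{Var}_z(g-g'),\\H(\mathsf T(z,g),\mathsf T(z',g))&\le\sqrt{3/2}\,H(z,z')+|\langle g,z-z'\rangle|\le2H(z,z').\end{aligned}$$

Let $t_*$ be the last round $t\le T$ with $\rho_t\le\tau_{T+1}$. It exists because $\rho_1=\tau_1$. Put $\widetilde v_t=v_t/\rho_t$ for $t\le t_*$ and $\widetilde v_t=0$ afterwards. In both cases, $\eta_tv_t-\widetilde v_t$ equals $v_t$ times a scalar in $[0,5/\tau_t]$. Comparing $\pi_t=\mathsf T(z_t,\eta_tv_t)$ with $\mathsf T(z_t,\widetilde v_t)$ gives

$$H(\pi_t,\pi_{t-1})\le\frac{5\sqrt{s_t}}{\tau_t}+\frac{5\sqrt{s_{t-1}}}{\tau_{t-1}}+2H(z_t,z_{t-1})+\|\widetilde v_t-\widetilde v_{t-1}\|_\infty.$$

For $2\le t\le t_*$, the last term is at most $\|v_t-v_{t-1}\|_\infty/\rho_t+(\rho_{t-1}^{-1}-\rho_t^{-1})$, and

$$\frac{\|v_t-v_{t-1}\|_\infty^2}{\rho_t^2}\le\kappa\Big(1-\frac{\rho_{t-1}^2}{\rho_t^2}\Big)\le2\kappa\log\frac{\rho_t}{\rho_{t-1}}.$$

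The jump after $t_*$ is at most $1/u_1$, and $\rho_{t_*}\le M$. Hence

$$\sum_{t=2}^T\|\widetilde v_t-\widetilde v_{t-1}\|_\infty^2\le4\kappa\log(M/u_1)+1.$$

Steps 4 and 5 now give $P(T)\le C\kappa J$.

**Step 7: use the two bounds on $M$.** The inequality $M^2\le\rho_T^2\le400\Gamma+(3V_T+D_T)/\kappa$ proves (13). Also,

$$\tau_{T+1}\ge M=u_1e^{J-1}\ge\sqrt\Gamma\,e^{P(T)/(C\kappa)}.$$

Substitution into (23) proves (12). ∎

### B.3 PROOF OF THE UNIFIED GUARANTEE

*Proof of Theorem 2.* Part (a) follows from (6) and (11). For the other parts, suppress $T$ and write $V_i,D_i,P_i$ for user $i$'s quantities in Theorem 1.

**Step 1: separate the sources of variation.** Splitting $\ell_{i,t}-v_{i,t}$ at $q_{i,t}$ and applying (2) gives

$$V_i\le4+2\mathcal E_i+2\sum_jG_{ij}P_j. \tag{25}$$

The decomposition

$$v_{i,t}-v_{i,t-1}=(v_{i,t}-q_{i,t})+(q_{i,t}-\ell_{i,t-1})+(\ell_{i,t-1}-v_{i,t-1})$$

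gives $D_i\le3(\mathcal E_i+\mathcal V+V_i)$.

**Step 2: close the feedback loop.** Let $y=\max_jP_j/\kappa$ and $w=(\mathcal V+\max_j\mathcal E_j)/(\Gamma\kappa)$. Step 1 and (13) imply

$$y\le C\log(10+11w+8y)\le C\log(22+11w)+C\log(1+y).$$

The last term is at most $y/2$ plus a universal constant. Thus $y\le C'\log(2+w)$. Insert this bound into (25), apply (12), and drop the negative term. This proves part (b).

**Step 3: spend the exponential credit.** Fix the constant $C\ge1$ in (12), and put

$$y_0=C\log\big(5C^2(2+\varrho)\big),\qquad x_i=\mathcal E_i+\Gamma\chi+\Gamma\kappa y_0,\qquad y_j=P_j/\kappa.$$

By (25),

$$\Gamma\chi+V_i\le3\Big[x_i+\kappa\sum_jG_{ij}(y_j-y_0)_+\Big].$$

Apply (12) and (18), then sum with weights $\gamma_i$:

$$\sum_i\gamma_iR_i\le3C\sum_i\gamma_i\phi_B(x_i)+\kappa\sqrt\Gamma\sum_j\gamma_j\big[5C\varrho(y_j-y_0)_+-e^{y_j/C}\big].$$

Every bracket is nonpositive, because $e^{y/C}\ge e^{y_0/C}(y-y_0)_+/C$. Since $y_0=O(\log(2+\varrho))$, part (c) follows. ∎

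### B.4 RANDOM SIGNS AND FORCED VARIANCE

Our adversaries draw runs from finite random experiments. In round $t$, a scale $g_t\in[0,1]$ is determined first, and a sign vector $X_t\in\{\pm1\}^{K-1}$ is drawn next. Every path satisfies $\sum_tg_t^2\le V$.

Under $\mathbb P_0$, the coordinates of $X_t$ are conditionally independent and fair. For $k\ge1$ and a parameter $\vartheta\in[0,1]$, the law $\mathbb P_k$ differs only in giving $X_t(k)$ conditional mean $\vartheta g_t$. All other draws have the same conditional law under every $\mathbb P_k$.

**Change of measure.** The likelihood ratio of $\mathbb P_k$ to $\mathbb P_0$ is $\mathsf L_k=\prod_t(1+\vartheta g_tX_t(k))$. Successive conditioning gives $\mathbb E_0\mathsf L_k\mathsf L_{k'}=1$ for $k\ne k'$. It also gives $\mathbb E_0[\mathsf L_k^2\exp(-\vartheta^2\sum_tg_t^2)]\le1$, so $\mathbb E_0\mathsf L_k^2\le e^{\vartheta^2V}$. Applying Cauchy–Schwarz to the average of the $\mathsf L_k$ shows that every event $\mathcal G$ satisfies

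$$\Big(\min_{k\ge1}\mathbb P_k(\mathcal G)\Big)^2\le\Big(1+\frac{e^{\vartheta^2V}-1}{K-1}\Big)\mathbb P_0(\mathcal G). \tag{26}$$

As a first application, take $t\ge\log K$ rounds with unit scales and $\vartheta^2=(\log K)/t$. By Cantelli's inequality, the $k$th coordinate sum is at least $\vartheta t/2$ with $\mathbb P_k$-probability at least $\log K/(4+\log K)>1/7$. The prefactor in (26) equals 2. Hence

$$\mathbb P_0\Big\{\max_k\sum_{n\le t}X_n(k)\ge\tfrac12\sqrt{t\log K}\Big\}\ge\frac1{100}. \tag{27}$$

Set $p_0=1/200$. The next lemma turns unpredictable variance into regret.

**Lemma 2** (Variance forces regret). *Let $V\ge C\kappa$. Suppose user 1 has active-mode losses $-g_tX_t$, and that:*

- *$\mathbb E_0R_1^0(T)=0$;*
- *$\mathbb P_k\{\sum_tg_t^2\ge V/2\}\ge p_0$ for all $k\ge1$ and $\vartheta\in[0,1]$;*
- *$R_1(T)\le\mathcal R$ and $R_1^0(T)\le B$ on every path.*

*Then $\mathcal R\ge c\phi_B(V)$.*

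*Proof.* Put $A=32/p_0$ and $\zeta=p_0^2e^{-A}/192$. Choose $\vartheta$ by

$$\vartheta^2V=A+\log K+\log(1+\zeta\sqrt V/B).$$

Then $\vartheta\le1$ when $C$ is large enough. Let $M_k=\sum_tg_tX_t(k)$ and $\mathcal G=\{\max_kM_k\ge\vartheta V/4\}$. Under $\mathbb P_k$, the martingale sum $M_k-\vartheta\sum_tg_t^2$ has variance at most $V$. Chebyshev's inequality gives

$$\mathbb P_k(\mathcal G)\ge p_0-\frac{16}{\vartheta^2V}\ge\frac{p_0}2.$$

We claim that $\mathcal R\ge\zeta\vartheta V$. We may assume $\mathcal R\le\vartheta V/8$, since $\zeta\le1/8$. The gain $W=-R_1^0(T)$ has mean zero under $\mathbb P_0$ and is at least $-B'$, where $B'=\min\{B,\mathcal R\}$. On $\mathcal G$, the regret guarantee gives $W\ge\vartheta V/8$. Markov's inequality for $W+B'$ yields $\mathbb P_0(\mathcal G)\le8B'/(\vartheta V)$. By (26) and $\vartheta\sqrt V\ge1$,

$$\frac{p_0^2}4\le3e^A\Big(1+\frac{\zeta\sqrt V}B\Big)\frac{8B'}{\vartheta V}\le24e^A\Big(\frac{\mathcal R}{\vartheta V}+\zeta\Big).$$

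This proves the claim. Finally, $\log(1+\zeta y)\ge\zeta\log(1+y)\ge\frac\zeta2\log(1+y^2)$ for $y\ge0$. Thus $\vartheta V\ge c\phi_B(V)$. ∎

*Proof of Theorem 3(c).* Take $V=\lfloor E\rfloor$, with $g_t=1$ for $t\le V$ and $g_t=0$ afterwards. Give user 1 the active losses $-g_tX_t$ regardless of its opponents. Set all other losses and all predictions to zero. Then $\max_i\mathcal E_i(T)\le E$, and Lemma 2 applies. ∎

**Common setup for parts (a) and (b).** Let

$$m=N-1,\qquad V=10^{-10}N\kappa\log T,$$

where $T\ge C(N\kappa)^3$. We take $C$ large enough for $V$ to meet the requirement of Lemma 2. We may assume $\mathcal R\le V$, because $\phi_B(V)\le\sqrt2\,V$.

Let $\sigma$ be the first round with $\sum_{n\le\sigma}g_n^2\ge V/2$, with $\sigma=\infty$ if there is none. Both constructions set $g_t=0$ for $t>\sigma$. Hence $\sum_tg_t^2\le V/2+1\le V$.

**Lemma 3** (Sustained gains force variance). *Under some law $\mathbb P$, let $Z_t\ge0$ satisfy $\mathbb P\{Z_t\ge\frac12\sqrt{t\log K}\}\ge1/100$ for $\log K\le t\le T$. If*

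$$\mathbb EZ_{t\wedge\sigma}\le17V+\frac8{\sqrt m}\sum_{n\le t}\mathbb Eg_n\qquad(t\le T), \tag{28}$$

*then $\mathbb P\{\sigma\le T\}\ge p_0$.*

*Proof.* Suppose otherwise. For $T^{3/4}\le t\le T$, we then have $\mathbb EZ_{t\wedge\sigma}\ge\sqrt{t\log K}/400$. Since $V\le T^{1/3}\log T$ and $T$ is large, $17V\le\sqrt{t\log K}/800$. Therefore

$$\frac1t\sum_{n\le t}\mathbb Eg_n\ge\frac1{6400}\sqrt{\frac{m\log K}t}.$$

Hardy's inequality states that $\sum_t(t^{-1}\sum_{n\le t}x_n)^2\le4\sum_tx_t^2$ for nonnegative sequences (Hardy et al., 1934). Applied to $x_t=\mathbb Eg_t$, it gives

$$4V\ge\frac{m\log K}{6400^2}\sum_{T^{3/4}\le t\le T}\frac1t\ge\frac{N\kappa\log T}{40\cdot6400^2}.$$

Here $m\log K\ge N\kappa/8$, and the harmonic sum is at least $\frac15\log T$. This contradicts the definition of $V$. ∎

### B.5 THE LOWER BOUND IN GENERAL GAMES

Users $2,\dots,N$ see a fresh sign and must react to it. User 1's table converts their reactions into a loss whose sign user 1 cannot predict.

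*Proof of Theorem 3(a).* **Step 1: measure the reactions.** In round $t$, draw $\alpha_t$ uniformly from $\{\pm1\}^{K-1}$. Each user $j\ge2$ will have active losses $S_t\alpha_t$, regardless of its opponents, for a sign $S_t$ not yet drawn. The history and $\alpha_t$ determine its two possible mixtures $\pi_j^+$ and $\pi_j^-$. Let

$$d_j=\tfrac14\|\pi_j^+-\pi_j^-\|_1\le\tfrac12,\qquad d=\sum_{j\ge2}d_j.$$

With $A_j=\{k:\pi_j^+(k)>\pi_j^-(k)\}$, define

$$f_j=\mathbf 1_{A_j}-\tfrac12[\pi_j^+(A_j)+\pi_j^-(A_j)].$$

Then $|f_j|\le1$, and its mean under $\pi_j^\pm$ is $\pm d_j$.

**Step 2: combine them in one bounded table.** Let $\lambda=\min\{m^{-1/2},1/d\}$, with $1/0=\infty$. For $t\le\sigma$, define

$$F_t(k_2,\dots,k_N)=\tfrac12\operatorname{Im}\prod_{j\ge2}\big(1+\mathrm i\lambda f_j(k_j)\big),\qquad g_t=\tfrac12\operatorname{Im}\prod_{j\ge2}(1+\mathrm i\lambda d_j).$$

For $t>\sigma$, set $F_t=0$ and $g_t=0$. We have $|F_t|\le\frac12(1+1/m)^{m/2}<1$. By independence, $F_t$ has mean $\pm g_t$ under $\bigotimes_j\pi_j^\pm$.

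The product defining $g_t$ has modulus at least one. Its argument lies in $[\pi\lambda d/4,\lambda d]\subseteq[0,1]$. Since $\sin y\ge2y/\pi$ on this interval,

$$g_t\ge\tfrac14\min\{1,d/\sqrt m\}\qquad(t\le\sigma). \tag{29}$$

**Step 3: hide the sign.** Draw $X_t$ as in Section B.4, and then draw an independent fair sign $S_t$. Give active mode $k$ of user 1 the table $-S_tX_t(k)F_t$. Its active loss vector against the other users' mixtures is $-g_tX_t$.

Given the history and $\alpha_t$, user 1's mixture depends only on $S_tX_t$. Under $\mathbb P_0$, this vector is independent of $S_t$. The loss vector is $-S_tg_t(S_tX_t)$, so $\mathbb E_0R_1^0(T)=0$.

**Step 4: force the variance.** Fix any $\mathbb P_k$. Given the history and $\alpha_t$, user $j\ge2$ has expected loss at least $-2d_j$. For $t\le\sigma$, the average of these expected losses is therefore at least

$$-\frac{2d}m\ge-\frac{8g_t}{\sqrt m}-16g_t^2.$$

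For $d\le\sqrt m$, this follows directly from (29). For $d>\sqrt m$, use $2d/m\le1\le16g_t^2$.

Let $Z_t=\max\{0,\max_{k'}(-\sum_{n\le t}S_n\alpha_n(k'))\}$. Then $R_j(t)=R_j^0(t)+Z_t$ for every $j\ge2$. Apply the regret guarantee at $t\wedge\sigma$, average over these users, and take expectations. The event $\{n\le\sigma\}$ is determined before round $n$, so

$$\mathbb E_kZ_{t\wedge\sigma}\le\mathcal R+16V+\frac8{\sqrt m}\sum_{n\le t}\mathbb E_kg_n.$$

This gives (28). Under every $\mathbb P_k$, the vectors $S_n\alpha_n$ are independent and uniform, so (27) supplies the other hypothesis of Lemma 3. That lemma verifies the variance hypothesis of Lemma 2. We conclude that $\mathcal R\ge c\phi_B(N\kappa\log T)$. ∎

### B.6 LOWER BOUNDS IN THE ROUTING MODEL

**The instance.** There are two users, each with one active mode, and $\Theta=[-1,2]$. User 2's score is always zero, with $(\lambda_2,a_{2,1},b_{2,1})=(2,1,0)$. User 1's score is uniform on $[-1,0]\cup[1,2]$, with $(\lambda_1,a_{1,1},b_{1,1})=(1,\frac12,\frac12)$. Set $w_{12}=1$ and $w_{21}=0$.

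These scores are log-likelihood ratios, as in Anonymous (2026). Take a one-step window with observation $s\in[-1,2]$, and give its action the reference probabilities $e^{s-3}$ and $e^{-3}$.

Assumption 1 holds. If user 2 is active with probability $x$, the active losses for $y\in[0,1]$ are:

| Threshold | User 1 | User 2 |
|---|---|---|
| $\theta=-y$ | $(y-x)/2$ | $+1$ |
| $\theta=1+y$ | $-y/2$ | $-1$ |

*Proof of Theorem 3(b).* **Step 1: choose indistinguishable thresholds.** Write $x_t=\pi_{2,t}(1)$ and $x_0=0$. Let $\xi_t$ be the active probability that user 2 would choose if $\theta_t\le0$. Under prediction information, $\xi_t$ is determined by the history. For $t\le\sigma$, set $g_t=(x_{t-1}-\xi_t)_+/4$. Draw the scalar sign $X_t$ and deploy

$$\theta_t=\begin{cases}1+2g_t,&X_t=+1,\\-(\xi_t+2g_t),&X_t=-1.\end{cases}$$

Both thresholds are feasible. User 2's active loss is $-X_t$, and user 1's is $-g_tX_t$.

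When $g_t>0$, user 1's exact prediction is $-g_t$ in both cases, because $(\xi_t+2g_t-x_{t-1})/2=-g_t$. When $g_t=0$, its loss is zero. Thus $\mathbb E_0R_1^0(T)=0$.

**Step 2: force the variance.** User 2's loss is

$$-X_tx_t=(1-X_t)\xi_t-x_t.$$

Under $\mathbb P_1$ and for $t\le\sigma$, the first term has conditional mean $(1-\vartheta g_t)\xi_t\ge x_{t-1}-5g_t$. Telescoping gives

$$\mathbb E_1R_2^0(t\wedge\sigma)\ge-1-5\sum_{n\le t}\mathbb E_1g_n.$$

For $Z_t=(\sum_{n\le t}X_n)_+$, we have $R_2(t)=R_2^0(t)+Z_t$. Hence (28) holds with $m=1$. Each $X_n$ has nonnegative conditional mean, so the signs can be coupled to dominate independent fair signs. Equation (27) therefore supplies the required tail bound for $Z_t$. Lemmas 3 and 2 give $\mathcal R\ge c\phi_B(\log T)$. ∎

*Proof of Proposition 1.* **(a)** Use the same instance, and let $\operatorname{sig}(y)=1/(1+e^{-y})$. From a uniform start, entropic optimistic mirror descent is active with probability

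$$\operatorname{sig}\Big(-\eta_i\Big[\sum_{n<t}\ell_{i,n}(1)+v_{i,t}(1)\Big]\Big).$$

Put $\xi=\operatorname{sig}(-\eta_2)$ and $g=(\frac12-\xi)/4>0$. Deploy $\theta_1=-1/2$. Afterwards, deploy $1+2g$ in even rounds and $-(\xi+2g)$ in odd rounds.

User 2 is active with probability $1/2$ in even rounds and $\xi$ in odd rounds $t\ge3$. User 1's active loss is zero in round 1 and then alternates between $-g$ and $+g$. Its exact prediction is always $-g$ from round 2 onward. Each even–odd pair therefore increases $R_1^0$ by

$$g\big[\operatorname{sig}(2\eta_1g)-\operatorname{sig}(\eta_1g)\big]>0.$$

Thus $R_1(T)=\Omega(T)$.

**(b)** Take one user, one feasible threshold, and one active mode with $r=1/2$, $\lambda=\delta=1$, and $a=b=0$. The active loss and exposure both equal $1/2$, and $\varepsilon=0$. Let the user always predict zero and play the uniform mixture. Then $R(T)=T/4$ and $\mathcal E(T)=(T-1)/4$. Predictive RVU holds with $\mathcal I=\alpha=\sigma=1$, and the coupling condition is trivial. Finally, $Q_T=0$ and $L_t-U^\star=pC_{\rm FN}/4$ in every round. ∎
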